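# Two fundamental limits for uncertainty quantification from unread signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the main theorem of Areces, Cheng, Duchi and Kuditipudi (2024): for binary witness functions of VC dimension $d$, thresholds of non-conformity scores have minimax weighted coverage error at least of order $\sqrt{d\alpha(1-\alpha)/n}$. The proof uses no reduction to testing and no distance between distributions. We generate the sample from a table of random signs, leave about half of the table unread, and flip that half. This proves the full statement, with a better constant and for every sample size. Unread signs also give their second limit, the $d^{1/4}n^{-1/2}$ lower bound for estimating weak calibration error, where a union bound replaces the analysis of a mixture likelihood ratio.

**Keywords:** Lower Bounds, Conformal Prediction, Calibration, Symmetrization

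## 1. Introduction

A prediction set should contain its target with probability $1-\alpha$, and a forecast probability should match the frequency of the event it forecasts. Both requirements can be checked by correlating the errors with a class of witness functions. Areces et al. (2024) quantify the cost of a binary class that shatters $d$ points. Their Theorem 1 shows that with $n$ observations, the coverage error of an estimated score threshold is at least of order $d^{1/2}n^{-1/2}$ in the worst case. Their Theorem 4 shows that weak calibration error cannot be estimated to accuracy better than order $d^{1/4}n^{-1/2}$.

Their proofs reduce estimation to testing and then bound a divergence between the hypotheses. We instead write down a sampler that produces the data from hidden random signs, and keep track of which signs it reads. An estimator cannot respond to a sign that was never read.

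Our main contribution is the resulting proof of the conformal theorem. Apart from checking that the hard distributions are admissible, it needs only the triangle inequality, Jensen's inequality, and the fact that a sum of $m$ fair signs has expected size of order $\sqrt m$.

### 1.1. Organization

Section 2 treats conformal prediction, with related work in Section 2.1, definitions in Section 2.2 and the main theorem in Section 2.3. Section 3 treats calibration, and Section 4 compares the proofs. Complete proofs are in Appendices A and B, which are independent of each other and of the cited literature.

## 2. Conformal prediction

### 2.1. Overview

Gibbs et al. (2023) introduce weighted coverage to interpolate between marginal and conditional coverage. Areces et al. (2024) prove the lower bound for its sample-conditional version, and Duchi (2025) develops upper bounds for quantile regression.

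The existing proof of the lower bound places one small perturbation of the score density at each shattered point. It turns a threshold estimator into coordinatewise tests and applies the lemma of Assouad (1983). It then bounds a Hellinger distance, tensorizes it, and converts it to total variation. A second construction makes the densities continuous. Later variants use the same kind of tools: Moayedikia (2026, Theorem 4) applies the same perturbation and a Hellinger bound to a single group, and Han et al. (2026) compute affinities between linear densities.

Our argument descends from the no-free-lunch theorem, in which labels outside the sample remain fair coins (Shalev-Shwartz and Ben-David, 2014, Theorem 5.1). The closest precedent we know is Sridharan (2012, Lemma 84), who draws $n$ times from $2n$ randomly signed points to obtain lower bounds for linear learning problems. Making the informative observations rare is an idea of Ehrenfeucht et al. (1989). We combine these ideas by averaging many hidden signs inside each conditional density. The average keeps the density continuous, bounded and monotone, and the rarity gives the correct dependence on $\alpha$.

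### 2.2. Formal problem definitions

Fix $\alpha\in(0,1)$ and a score $s:\mathcal X\times\mathcal Y\to[0,1]$, and write $S=s(X,Y)$. From $n$ i.i.d. copies of $(X,S)$, an estimator builds a threshold $\hat q:\mathcal X\to[0,1]$, and so a prediction set $\{y: s(x,y)\le \hat q(x)\}$. For a class $\mathcal W$ of functions $\mathcal X\to\{-1,1\}$ and $p\in[1,\infty]$, the weighted conformal error of a fixed threshold is

$$
D_{\mathcal W,p}(q)=\sup_{w\in\mathcal W}\mathbb E\left[\frac{w(X)}{\|w(X)\|_p}\big(\mathbf 1\{S\le q(X)\}-(1-\alpha)\big)\right].
$$

The score is *$\varphi$-perfectable* for a distribution if, at every level in $(0,1)$, some threshold set minimizes $\mathbb E[\varphi(X,Y)\mathbf 1\{Y\in C(X)\}]$ among all set mappings $C$ with at least that conditional coverage.

Let $\mathcal P$ consist of the distributions of $(X,S)$ for which $S\mid X=x$ has a continuous density $f(s|x)\in[\frac12,\frac32]$ on $[0,1]$ and the score is $\exp[-f(s|x)]$-perfectable. The minimax error over the class $\mathcal C_1$ of threshold sets is

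$$
\mathfrak M_n(\mathcal C_1)=\inf_{\hat q}\sup_{P\in\mathcal P}\mathbb E_P\big[D_{\mathcal W,p}(\hat q)\big].
$$

### 2.3. Minimax lower bound for quantile score sets

Let $X$ be uniform on points $x_1,\dots,x_d$ shattered by $\mathcal W$. Every witness has norm one, and a witness can match the signs of all $d$ coverage errors. Hence

$$
D_{\mathcal W,p}(q)=\frac1d\sum_{j=1}^d\big|\mathbb P(S\le q(x_j)\mid X=x_j)-(1-\alpha)\big|. \tag{1}
$$

We attach $m$ fair signs to each $x_j$. With probability $a\asymp\alpha(1-\alpha)$, an observation at $x_j$ reads one of them to decide whether its score is low or high. Each sign therefore moves the coverage at $x_j$ by $a/m$. For $m\approx 2an/d$, about half of the signs or more go unread. Their combined effect has order $a/\sqrt m\asymp\sqrt{ad/n}$, which is the rate in the theorem.

**Theorem 1** *Let $\mathcal W$ be a binary function class of VC dimension $d\ge1$. For every $n\ge1$,*

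$$
\mathfrak M_n(\mathcal C_1)\ge\frac1{35}\min\left\{\alpha(1-\alpha),\ \sqrt{\frac{d\alpha(1-\alpha)}{n}}\right\}.
$$

*In particular, for $n\ge \frac{d}{4\alpha(1-\alpha)}$,*

$$
\mathfrak M_n(\mathcal C_1)\ge\frac1{70}\sqrt{\frac{d\alpha(1-\alpha)}{n}}.
$$

**Proof** See Section A.1. ■

The second inequality is Theorem 1 of Areces et al. (2024). Their proof gives the constant $1/96$ for the same class of distributions and the same range of $n$.

## 3. Calibration

### 3.1. Overview

Now let $S\in[0,1]$ be the predicted probability of an outcome $Y\in\{0,1\}$, and let $\mathcal W$ be a class of functions $[0,1]\to\{-1,1\}$. The weak calibration error under $P$ and the minimax error of estimating it are

$$
\mathrm{CE}(P)=\sup_{w\in\mathcal W}\mathbb E_P[w(S)(Y-S)],
\qquad
\mathfrak R_n=\inf_{\hat c}\sup_P\mathbb E_P|\hat c-\mathrm{CE}(P)|.
$$

Here $P$ ranges over all distributions of $(S,Y)$, and $\hat c$ is computed from $n$ i.i.d. observations.

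Areces et al. (2024) bound $\mathfrak R_n$ through the $\chi^2$-divergence between a calibrated distribution and a mixture of $2^d$ alternatives, the method of Ingster and Suslina (2003) and Paninski (2008). We compare signs of even parity with signs of odd parity. Hiding a bit in a parity is familiar from the XOR lemma of Sahai and Vadhan (2003). Our two priors are also a simple case of moment matching, which Lepski et al. (1999), Cai and Low (2011) and Jiao et al. (2018) use for $L_1$ functionals.

### 3.2. Minimax lower bound for weak calibration error

The sum of four random signs has mean absolute value $1$ given that their product is $+1$, and $2$ given that it is $-1$. In both cases any three of the signs are independent and fair. We make the miscalibration at each shattered point proportional to such a sum, and generate the sample so that, with probability at least $3/4$, no point has all four signs read.

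**Theorem 2** *Suppose $\mathcal W$ shatters $d\ge 1$ points in $[\epsilon,1-\epsilon]$, where $\epsilon\in(0,\frac12)$. For $n\ge\frac{\sqrt d}{\epsilon(1-\epsilon)}$,*

$$
\mathfrak R_n\ge\frac3{32}\,\frac{d^{1/4}}{n^{1/2}}\sqrt{\epsilon(1-\epsilon)}.
$$

**Proof** See Section B.1. ■

This is Theorem 4 of Areces et al. (2024), with explicit numerical constants.

### 3.3. A consequence of the parity argument

Using $k\asymp\log d$ signs in place of four shows that $d^{1/4}$ is not the true dependence on $d$ once $n$ is large. This agrees with the known behavior of $L_1$ distance estimation (Jiao et al., 2018).

**Theorem 3** *Let $\mathcal W$ be as in Theorem 2, and let $k\ge4$ be even with $2^k\ge4d$. For $n\ge\frac{kd}{8\epsilon(1-\epsilon)}$,*

$$
\mathfrak R_n\ge\frac{3}{16k}\sqrt{\frac{d\,\epsilon(1-\epsilon)}{n}}.
$$

**Proof** See Section B.2. ■

## 4. Discussion

The testing proof of Theorem 1 hides one sign at each point and lets every observation there carry a little information about it. The Hellinger calculation and its tensorization are needed to add up that information. With many signs at each point, the unread ones are exactly independent of the sample, so there is nothing to add up. The shape of the perturbation also plays no part in the probabilistic argument, so we can take it continuous from the start.

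For calibration the original proof is already short, and ours has similar length. It is more elementary in that the only distributions whose distance it bounds are repeated tosses of two coins. However, neither of our priors is supported on calibrated distributions. The original argument therefore remains the one to use for the separate results of Areces et al. (2024) on testing perfect calibration.

## Appendix A. Deferred proof for weighted conformal prediction

### A.1. Proof of Theorem 1

Set $\tau=1-\alpha$, $a=\alpha\tau/5$ and $m=\lceil 2an/d\rceil$.

**The densities.** Take two triangular probability densities on $[0,1]$, one on each side of the interval $I=[4\tau/5,\tau]$:

$$
g_{+}(s)=\frac5{2\tau}\Big(1-\frac{5s}{4\tau}\Big)_+,\qquad g_{-}(s)=\frac{2(s-\tau)_+}{\alpha^2}.
$$

For $\theta\in[0,1]$ let $f_\theta=1+a\theta(g_+-g_-)$. This density is continuous and nonincreasing. It lies in $[\frac12,\frac32]$ because $ag_+\le\frac12$ and $ag_-\le\frac25$. Its distribution function satisfies

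$$
F_\theta(t)=t+a\theta\qquad\text{for }t\in I. \tag{2}
$$

Nonincreasing conditional densities are perfectable. Indeed, let $C^\star(x)$ threshold the score at its conditional quantile $t$ of the required level, and put $\lambda=e^{-f(t|x)}$. Since $\varphi=e^{-f(s|x)}$ is nondecreasing in $s$, every $C$ satisfies $(\varphi-\lambda)(\mathbf 1_C-\mathbf 1_{C^\star})\ge0$ pointwise. Integrating shows that if $C$ has at least the conditional coverage of $C^\star$, it has at least the loss of $C^\star$.

**The sampler.** Let $V$ be a $d\times m$ table of independent fair signs, with row sums $T_j$. Let $\theta_j=\frac12+\frac{T_j}{2m}$ be the fraction of plus signs in row $j$. For each observation independently, choose a uniform cell $(j,l)$, set $X=x_j$, and

- with probability $a$, *read* $V_{jl}$ and draw $S$ from $g_{V_{jl}}$;
- otherwise, draw $S$ from the density $(1-ag_-)/(1-a)$.

Given $V$, the observations are i.i.d., $X$ is uniform on the shattered points, and $S\mid X=x_j$ has density

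$$
a\theta_jg_++a(1-\theta_j)g_-+(1-ag_-)=f_{\theta_j}.
$$

Their distribution thus belongs to $\mathcal P$. The worst-case risk is at least the average over $V$, so by (1) it suffices to bound $\mathbb E|F_{\theta_j}(\hat q(x_j))-\tau|$ from below for each $j$.

Let $\hat t$ be the point of $I$ nearest to $\hat q(x_j)$. Each $F_\theta$ is increasing and equals $\tau$ at $\tau-a\theta\in I$, so moving the threshold to $\hat t$ cannot increase the error. By (2),

$$
\mathbb E|F_{\theta_j}(\hat q(x_j))-\tau|\ \ge\ e:=\mathbb E|\hat t-\tau+a\theta_j|.
$$

**Flipping the unread signs.** Let $V'$ be $V$ with every unread sign reversed. The set of read cells is chosen independently of $V$, and the sample uses only the signs in those cells. Given that set, its signs and the sample, the unread signs are therefore still independent and fair. Hence $(V',\hat t)$ has the same law as $(V,\hat t)$.

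If $U_j$ is the sum of the unread signs in row $j$, the flip changes $\theta_j$ to $\theta_j'=\theta_j-U_j/m$. By the triangle inequality,

$$
2e=\mathbb E|\hat t-\tau+a\theta_j|+\mathbb E|\hat t-\tau+a\theta_j'|\ \ge\ \frac am\,\mathbb E|U_j|.
$$

Independently of $V$, each cell is unread with probability

$$
u=\Big(1-\frac a{dm}\Big)^n\ge1-\frac{an}{dm}\ge\frac12 .
$$

So $\mathbb E[U_j\mid V]=uT_j$, and Jensen's inequality gives $\mathbb E|U_j|\ge\frac12\mathbb E|T_j|$. Also $\mathbb E|T_j|\ge\sqrt{m/3}$. This case of Khintchine's inequality follows from $\mathbb ET_j^4=3m^2-2m$ and Hölder's inequality $m=\mathbb ET_j^2\le(\mathbb E|T_j|)^{2/3}(\mathbb ET_j^4)^{1/3}$. Therefore

$$
e\ \ge\ \frac{a}{4\sqrt{3m}}\ \ge\ \frac{\alpha\tau}{35\sqrt m}.
$$

Since $m\le\max\{1,4an/d\}\le\max\{1,\alpha\tau n/d\}$, the first claim follows. If $n\ge d/(4\alpha\tau)$, then $\alpha\tau\ge\frac12\sqrt{d\alpha\tau/n}$, which gives the second. ■

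## Appendix B. Deferred proofs for weak calibration

Write $\kappa=\epsilon(1-\epsilon)$. The following lemma is the classical maximal coupling combined with an inequality of Le Cam (see Tsybakov, 2009, Lemma 2.3).

**Lemma 4** *Let $s\in[\epsilon,1-\epsilon]$ and $0<\delta\le\epsilon$. Given a hidden sign $v$, one can generate $M$ independent $\mathrm{Bernoulli}(s+\delta v)$ variables while reading $v$ with probability at most $\delta\sqrt{2M/\kappa}$. The decision to read does not depend on $v$.*

**Proof** Let $Q_\pm$ be the two mass functions on $\{0,1\}^M$. Put $Q=\min(Q_+,Q_-)$ and $r=1-\sum Q$. With probability $1-r$, sample from $Q/(1-r)$. Otherwise read $v$ and sample from $(Q_v-Q)/r$. The output has law $Q_v$. Since $\sum\max(Q_+,Q_-)=1+r$, Cauchy–Schwarz gives

$$
1-r^2\ge\Big(\sum\sqrt{Q_+Q_-}\Big)^2=\Big(\sqrt{s^2-\delta^2}+\sqrt{(1-s)^2-\delta^2}\Big)^{2M}\ge\Big(1-\frac{\delta^2}{s(1-s)}\Big)^{2M}\ge1-\frac{2M\delta^2}{\kappa},
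$$

where we used $\sqrt{x^2-\delta^2}\ge x-\delta^2/x$ for $x\ge\delta$. ■

### B.1. Proof of Theorem 2

Let $s_1,\dots,s_d$ be the shattered points and put $\delta=d^{1/4}\sqrt{\kappa/n}$. The assumption on $n$ gives $\delta\le\kappa\le\epsilon$.

**The priors.** For a $d\times4$ table $V$ of signs with row sums $T_j$, let $P_V$ make $S$ uniform on the $s_j$, with $P_V(Y=1\mid S=s_j)=s_j+\delta T_j/4$. By shattering,

$$
\mathrm{CE}(P_V)=\frac{\delta}{4d}\sum_{j=1}^d|T_j|.
$$

Under prior $b\in\{+1,-1\}$, the rows are independent and uniform subject to having product $b$. If $b=-1$, then $|T_j|=2$. If $b=+1$, then $|T_j|=4$ with probability $1/4$ and $T_j=0$ otherwise. Thus $\mathbb E_-\mathrm{CE}(P_V)=\delta/2$ and $\mathbb E_+\mathrm{CE}(P_V)=\delta/4$.

**The sampler.** Assign each observation independently to a uniform cell $(j,l)$ and set $S=s_j$. Generate the $M_{jl}$ outcomes of each cell independently by Lemma 4, with $s=s_j$ and $v=V_{jl}$. Given $V$, this is an i.i.d. sample from $P_V$.

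The assignments and the decisions to read are independent of $V$. So is the event $G$ that every row has an unread sign. The counts are multinomial, so $\mathbb E\prod_{l}M_{jl}=n(n-1)(n-2)(n-3)/(4d)^4\le (n/(4d))^4$. A union bound and Jensen's inequality give

$$
\mathbb P(G^c)\le\sum_{j=1}^d\mathbb E\prod_{l=1}^4\delta\sqrt{\frac{2M_{jl}}\kappa}\le d\Big(\frac{2\delta^2}{\kappa}\cdot\frac n{4d}\Big)^2=\frac14. \tag{3}
$$

**Comparing the priors.** Any three signs in a row are independent and fair under both priors. Given $G$, the sample therefore has the same law under both. Let $\hat c$ have finite worst-case risk $R$, and let $\mu$ be the common value of $\mathbb E_\pm[\hat c\mid G]$. Since $G$ is independent of $V$, for each $b$ we have

$$
R\ge\mathbb E_b\big[|\hat c-\mathrm{CE}(P_V)|\,\mathbf 1_G\big]\ge\tfrac34\,\big|\mu-\mathbb E_b\mathrm{CE}(P_V)\big|. \tag{4}
$$

One of $\delta/2$ and $\delta/4$ is at distance at least $\delta/8$ from $\mu$, so $R\ge3\delta/32$. ■

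### B.2. Proof of Theorem 3

Repeat Section B.1 with $k$ columns, conditional means $s_j+\delta T_j/k$, and $\delta=\sqrt{\kappa kd/(8n)}\le\kappa$. Any $k-1$ signs in a row are independent and fair under both priors. The bound (3) becomes

$$
\mathbb P(G^c)\le d\Big(\frac{2\delta^2}\kappa\cdot\frac n{kd}\Big)^{k/2}=d\,2^{-k}\le\frac14,
$$

so (4) still holds. It remains to find the gap between the two means.

Let $v_1,\dots,v_k$ be independent fair signs with sum $T$, and let $T'=v_3+\dots+v_k$. Prior $b$ gives a row the density $1+b\prod_l v_l$ relative to these signs. Because $T'$ is even,

$$
\mathbb E\big[v_1v_2|T|\ \big|\ v_3,\dots,v_k\big]=\tfrac14\big(|T'+2|+|T'-2|-2|T'|\big)=\mathbf 1\{T'=0\}.
$$

The product $v_3\cdots v_k$ is constant on $\{T'=0\}$. Using the standard bound $\binom{2r}{r}4^{-r}\ge1/(2\sqrt r)$ with $2r=k-2$, we get

$$
\big|\mathbb E_+\mathrm{CE}(P_V)-\mathbb E_-\mathrm{CE}(P_V)\big|=\frac{2\delta}k\,\mathbb P(T'=0)\ge\frac{2\delta}{k\sqrt{2k}}=\frac1{2k}\sqrt{\frac{\kappa d}n}.
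$$

By (4), $R$ is at least $3/8$ of this gap. ■
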